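\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nv}[1]{\|#1\|_{\mathrm v}}
\title{A Simpler Proof of Asymptotic Normality for the Row--Column Estimators of a Two-Dimensional Chirp Model with the Product Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Shukla, Grover, Kundu and Mitra estimate a two-dimensional (2D) chirp by fitting each row and each column separately. Their main theorem gives a normal limit for the seven resulting estimators. We give a self-contained proof in which the errors are written in terms of asymptotically independent Legendre coefficients of the noise, so that the whole covariance matrix can be read from one formula. The theorem is false exactly as printed, and we prove it with three corrections, each justified by a counterexample. Countably many chirp rates are excluded, a deterministic bias is removed from the amplitude estimators, and the noise constant is changed on a null set of parameters. The noise assumption, the rates and the form of the covariance matrix are unchanged. Strong consistency is obtained along the way.
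\end{abstract}

\noindent{\bf Keywords:} 2D chirp model, asymptotic normality, consistency, Legendre polynomials, linear random field.

\section{Introduction}
We study the 2D chirp model
\begin{equation}\label{model}
\begin{split}
y(m,n)&=A^0\cos\phi^0(m,n)+B^0\sin\phi^0(m,n)+X(m,n),\qquad 1\le m\le M,\ 1\le n\le N,\\
\phi^0(m,n)&=\alpha^0m+\beta^0m^2+\gamma^0n+\delta^0n^2+\mu^0mn.
\end{split}
\end{equation}
The noise $X$ is stationary, and $\bm\theta^0=(A^0,B^0,\alpha^0,\beta^0,\gamma^0,\delta^0,\mu^0)^\top$ is unknown. Such signals arise in interferometry, radar and texture analysis; see \cite{SGKM} for references.

The asymptotic theory of least squares estimators (LSEs) for 1D chirps was developed in \cite{NK,LKM}, and that for 2D polynomial phase signals in \cite{LK}. Computing the 2D LSEs is expensive. A cheaper method based on rows and columns was given in \cite{GKM} for the model without the product term. For model \eqref{model}, Shukla, Grover, Kundu and Mitra \cite{SGKM} combine the $M+N$ one-dimensional LSEs by linear regression. They state strong consistency as their Theorem 1, and asymptotic normality, their main result, as their Theorem 2.

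The only argument we know for that result is the one in \cite{SGKM}. It imports the 1D theory and adds up the first-order expansions of the 1D estimators. It then evaluates fifteen variances and covariances separately, and treats the amplitudes by a number-theoretic conjecture and a further calculation that is not printed. The sum of the remainders of the expansions is not estimated there. Yet the number of columns equals their length, so the second-order terms could add up to the size of the main term.

Our proof expands one complex normal equation. This shows that, after summation, the column fits act as polynomial regressions on the demodulated noise. Orthogonality of the Legendre polynomials then replaces all the covariance calculations. We use no 1D chirp theory and no conjecture. The probabilistic tools are Bernstein's inequality, the maximal ergodic inequality and Lindeberg's theorem.

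The statement printed in \cite{SGKM} cannot be proved, since it fails for almost every parameter value. We make three corrections.
\begin{enumerate}
\item We assume that $\beta^0/\pi$ and $\delta^0/\pi$ are irrational. Without some restriction the model is not identifiable. We make no claim about the limit law at the excluded rates.
\item The amplitude estimators of \cite{SGKM} have a bias that survives normalization. We prove the normal limit after subtracting this bias. We also prove it with no subtraction for the linear least squares amplitudes, which were used in \cite{GKM}.
\item The noise constant $c$ becomes a constant $c_*$. The two agree for white noise and, for any noise, at almost every parameter value.
\end{enumerate}

Several ideas come from earlier work. Treating additive noise as phase noise in a regression goes back at least to Tretter \cite{Tretter}. Orthogonal polynomials were applied to the Cram\'er--Rao bound for polynomial phases in \cite{MP}. The role of second-order bias in averaged estimators is known from \cite{ZDW,RN}. Lemma \ref{weyl} is Weyl's estimate, with van der Corput's proof. Lemma \ref{rigid} is a quantitative form, for quadratics, of the finite-difference argument in \cite[Lemma 6]{MQCMV}.

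Section \ref{method} defines the estimators and Section \ref{results} states the theorems. The counterexamples are in Section \ref{examples}, and Section \ref{conclusion} concludes. The two appendices contain the proofs of the theorems.

\section{Estimation Methodology}\label{method}
Put $C^0=A^0-iB^0=\rho e^{i\varphi}$ with $\rho=|C^0|$, and $\psi=\phi^0+\varphi$. Then $y=\rho\cos\psi+X$. Column $n$ is a 1D chirp with frequency $\alpha^0+n\mu^0$ and chirp rate $\beta^0$. Let $(\widehat\alpha_n,\widehat\beta_n)$ be the last two coordinates of a minimizer of
\[
\sum_{m=1}^M\big(y(m,n)-R\cos(\omega_0+\omega_1m+\omega_2m^2)\big)^2
\]
over $(R,\omega_0,\omega_1,\omega_2)\in[0,\infty)\times\mathbb R^2\times[0,\pi/2]$. Any measurable choice is allowed, and any admissible value may be used if the minimum is not attained. Row $m$ gives $(\widehat\gamma_m,\widehat\delta_m)$ in the same way.

The frequencies are determined only modulo $2\pi$, and \cite{SGKM} tacitly uses the representatives near the true values. They can be chosen from the data. With $[x]\in[0,2\pi)$ denoting the residue of $x$, take the representatives of $\widehat\alpha_n$ and $\widehat\gamma_m$ nearest to
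\begin{equation}\label{pilot}
[2\widehat\alpha_1-\widehat\alpha_2]+n[\widehat\gamma_2-\widehat\gamma_1]
\qquad\text{and}\qquad
[2\widehat\gamma_1-\widehat\gamma_2]+m[\widehat\alpha_2-\widehat\alpha_1],
\end{equation}
respectively. Our proofs apply to either convention. The estimator $\widehat{\bm\theta}$ of \cite{SGKM} is now formed in three steps.
\begin{enumerate}
\item[Step-1.] Let $(\widehat\alpha,\widehat\gamma,\widehat\mu)$ minimize $\sum_n(\widehat\alpha_n-\alpha-n\mu)^2+\sum_m(\widehat\gamma_m-\gamma-m\mu)^2$.
\item[Step-2.] Put $\widehat\beta=N^{-1}\sum_n\widehat\beta_n$ and $\widehat\delta=M^{-1}\sum_m\widehat\delta_m$.
\item[Step-3.] Put $\widehat C=\widehat A-i\widehat B=2\Av{ye^{-i\widehat\phi}}$. Here $\widehat\phi$ is the phase with the estimated coefficients, and $\Av{\cdot}$ is the average over all $MN$ sites.
\end{enumerate}
Let $\widetilde{\bm\theta}$ have the same five non-linear coordinates, with amplitudes obtained by regressing $y$ on $\cos\widehat\phi$ and $\sin\widehat\phi$. For $\widetilde C=\widetilde A-i\widetilde B$, the normal equations of this regression are
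\begin{equation}\label{ls}
\widetilde C+\overline{\widetilde C}\,\widehat G=\widehat C,\qquad \widehat G=\Av{e^{-2i\widehat\phi}}.
\end{equation}
We also write $G=\Av{e^{-2i\phi^0}}$, which is not random.

\section{Theoretical Results}\label{results}
The first two assumptions are those of \cite{SGKM}. Sites and lags in $\mathbb Z^2$ are written $\bm x=(m,n)$ and $\bm h$.
\begin{assump}
$X(\bm x)=\sum_{\bm h}a(\bm h)\epsilon(\bm x-\bm h)$, where $\|a\|_1=\sum_{\bm h}|a(\bm h)|<\infty$ and the $\epsilon(\bm x)$ are i.i.d.\ and centred, with variance $\sigma^2$ and $\E\epsilon^4<\infty$.
\end{assump}
\begin{assump}
$\rho>0$, \ $\alpha^0,\gamma^0,\mu^0\in(0,2\pi)$, and $\beta^0,\delta^0\in(0,\pi/2)$.
\end{assump}
\begin{assump}
$\beta^0,\delta^0\notin\pi\mathbb Q$.
\end{assump}
Define
\[
c(\bm h)=\sum_{\bm x}a(\bm x)a(\bm x+\bm h),\qquad
\bm\Omega=\begin{bmatrix}2\beta^0&\mu^0\\ \mu^0&2\delta^0\end{bmatrix},\qquad
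c_*=\sum_{\bm h:\ \bm\Omega\bm h\in2\pi\mathbb Z^2}c(\bm h)\cos\phi^0(\bm h).
\]
The constant in \cite{SGKM} is $c=c(\bm0)$. For white noise, and also for almost every $\bm\Omega$, only $\bm h=\bm0$ contributes, so that $c_*=c$.

\begin{theorem}\label{cons}
Under Assumptions 1--3, both $\widehat{\bm\theta}$ and $\widetilde{\bm\theta}$ converge almost surely to $\bm\theta^0$ as $\min\{M,N\}\to\infty$.
\end{theorem}
\begin{proof}This is proved in Appendix A.\end{proof}

\begin{theorem}\label{main}
Let Assumptions 1--3 hold and let $M=N\to\infty$. Put
\[
\bm D^{-1}=\operatorname{diag}(N,N,N^2,N^3,N^2,N^3,N^3),\qquad
\bm b_N=\big(\Re(\overline{C^0}G),-\Im(\overline{C^0}G),0,0,0,0,0\big)^\top.
\]
Then both $\bm D^{-1}(\widetilde{\bm\theta}-\bm\theta^0)$ and $\bm D^{-1}(\widehat{\bm\theta}-\bm\theta^0-\bm b_N)$ converge in distribution to $\mathcal N_7(\bm0,\bm\Sigma)$, where, writing $A,B$ for $A^0,B^0$,
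\[
\bm\Sigma=\frac{c_*\sigma^2}{\rho^2}
\begin{bmatrix}
2A^2+187B^2&-185AB&-378B&60B&-378B&60B&612B\\
-185AB&2B^2+187A^2&378A&-60A&378A&-60A&-612A\\
-378B&378A&996&-360&612&0&-1224\\
60B&-60A&-360&360&0&0&0\\
-378B&378A&612&0&996&-360&-1224\\
60B&-60A&0&0&-360&360&0\\
612B&-612A&-1224&0&-1224&0&2448
\end{bmatrix}.
\]
\end{theorem}
\begin{proof}This is proved in Appendix B.\end{proof}

Thus, under Assumptions 1--3 with $\sigma>0$, the statement printed in \cite{SGKM} holds for $\widehat{\bm\theta}$ if and only if $c_*=c$ and $NG\to0$. For the five non-linear parameters it holds whenever $c_*=c$.

\section{Counterexamples}\label{examples}
\subsection{Rational Chirp Rates}
The two vectors
\[
(0,1,\tfrac\pi2,\tfrac\pi4,\tfrac\pi2,\tfrac\pi4,\tfrac\pi2)^\top
\qquad\text{and}\qquad
(0,-1,\tfrac{3\pi}2,\tfrac\pi4,\tfrac{3\pi}2,\tfrac\pi4,\tfrac\pi2)^\top
\]
satisfy Assumption 2. With $\ell=m+n$, their signals are $\sin(\pi\ell(\ell+2)/4)$ and $(-1)^{\ell+1}\sin(\pi\ell(\ell+2)/4)$. These agree for odd $\ell$ and vanish for even $\ell$. Hence no estimator is consistent under Assumptions 1 and 2 alone.

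\subsection{The Amplitude Bias}
The conjecture invoked in \cite{SGKM} is used there to discard $NG$. But quadratic exponential sums typically have square-root size; see \cite{GMO} for their limit laws. We need only the following elementary fact.
\begin{prop}
Let $M=N$. For almost every $(\alpha^0,\beta^0,\gamma^0,\delta^0,\mu^0)$, the sequence $NG$ does not tend to zero.
\end{prop}
\begin{proof}
On the torus $(\mathbb R/\pi\mathbb Z)^5$ of these parameters, with its uniform probability measure, consider
\[
F_N=|NG|^2=1+N^{-2}\sum_{\bm x\ne\bm x'}e^{2i(\phi^0(\bm x)-\phi^0(\bm x'))}.
\]
The characters in the sum are non-constant and distinct, since for $\bm x\ne\bm x'$ the differences of $m,m^2,n,n^2,mn$ determine both sites. So $\int F_N^2\le2$, and every Fourier coefficient of $F_N-1$ tends to zero. Hence $F_N\to1$ weakly in $L^2$. Let $E$ be the set on which $F_N\to0$. Then $\int_EF_N$ tends to the measure of $E$ by weak convergence, and to zero by uniform integrability.
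\end{proof}

\subsection{The Noise Constant}
Take $\alpha^0=\gamma^0$, $\beta^0=\delta^0=1$, $\mu^0=2$ and $X(m,n)=\epsilon(m,n)+\epsilon(m-1,n+1)$. For $\bm h=\pm(1,-1)$ we have $\bm\Omega\bm h=\bm0$, $\phi^0(\bm h)=0$ and $c(\bm h)=1$. Thus $c_*=4$ while $c=2$, and the limiting covariance is twice the printed one.

\section{Conclusion}\label{conclusion}
The limit law of the row--column estimators is that of a polynomial regression, and formula \eqref{rep} below describes it completely. The formula also shows where efficiency is lost. The separate fits pick up two cubic components of the noise, $Z_{21}$ and $Z_{12}$. Deleting them would lower the entries $996$ and $2448$ to $456$ and $288$, the Cram\'er--Rao values quoted in \cite{SGKM}. These components do not enter the chirp rate estimators.

\section*{Appendix A}
A \emph{quadratic} is a real polynomial of degree at most two, and its \emph{leading coefficient} is the coefficient of the square. The letter $K$ denotes constants independent of $M$, $N$ and the column. Put
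\[
u=m/M,\qquad v=n/N,\qquad \zeta=2Xe^{-i\psi}/\rho.
\]
For a sequence $g$ on $\{1,\dots,M\}$, let $\av g$ be its average, $\|g\|=\av{|g|^2}^{1/2}$, and
\[
\nv g=\max|g|+\sum_{m<M}|g(m+1)-g(m)|,\qquad
\|g\|_*=\frac1M\max_{k\le M}\Big|\sum_{m\le k}g(m)\Big|,\qquad
W(g)=\sup_\chi\|ge^{i\chi}\|_*,
\]
where $\chi$ runs over all quadratics. Summation by parts gives
\begin{equation}\label{abel}
|\av{fg}|\le\|f\|_*\nv g.
\end{equation}
For a quadratic in $u$, the norm $\nv\cdot$ is comparable to the largest modulus of a coefficient, uniformly in $M\ge3$. This follows by interpolation at three well separated points.

\begin{lemma}\label{weyl}
If the leading coefficients of the quadratics $\chi=\chi_M$ tend to $b\notin\pi\mathbb Q$ as $M\to\infty$, then $\|e^{i\chi}\|_*\to0$, uniformly in the other coefficients.
\end{lemma}
\begin{proof}
Fix $H$. Up to $O(H)$, the sum $\sum_{m\le k}e^{i\chi(m)}$ equals $\sum_{m\le k}H^{-1}\sum_{h=1}^He^{i\chi(m+h)}$. By Cauchy--Schwarz, the squared modulus of the latter is at most
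\[
\frac M{H^2}\sum_{h,h'}\Big|\sum_{m\le k}e^{i(\chi(m+h)-\chi(m+h'))}\Big|\le\frac{M^2}H+O_H(M),
\]
because for $h\ne h'$ the inner sum is geometric with ratio tending to $e^{2ib(h-h')}\ne1$. Let $M\to\infty$ and then $H\to\infty$.
\end{proof}

\begin{lemma}\label{rigid}
Let $M\ge6$ and let $\chi$ be a quadratic with $\eta=\av{\dist(\chi,\mathbb Z)}<1/224$. Then $\chi=k+\nu$, where $\nv\nu\le140\eta$ and $k(m)=k_0+k_1m+k_2\binom m2$ with integers $k_j$.
\end{lemma}
\begin{proof}
Let $k(m)$ be an integer nearest to $\chi(m)$, and $\nu=\chi-k$. Third differences of $\chi$ vanish, so
\[
|\nu(m)|\le3|\nu(m+h)|+3|\nu(m+2h)|+|\nu(m+3h)|.
\]
There are at least $M/4$ integers $h$ with $1\le m+3h\le M$. Averaging over them gives $\max|\nu|\le28\eta$. The third differences of $\nu$ are then integers of modulus at most $224\eta<1$, and so vanish. Hence $k$ has the stated form, and $\nu$, being a quadratic, has at most two monotone pieces.
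\end{proof}

The next lemma is deterministic, so it applies to all columns at once.
\begin{lemma}\label{fit}
For each $\tau>0$ there are $\kappa>0$ and $M_0$ with the following property. Let $M\ge M_0$, let $\psi$ be any quadratic with leading coefficient $\beta^0$, and let $x$ be a real sequence with $W(x)\le\kappa$. Let $f=R\cos\chi$, where $R\ge0$ and $\chi$ is a quadratic with leading coefficient $b\in[0,\pi/2]$. If $\|\cos\psi+x-f\|\le\|x\|$, then
\[
|R-1|\le\tau,\qquad \chi(m)=\psi(m)+2\pi(k_0+k_1m)+p(u),
\]
with integers $k_0,k_1$ and a quadratic $p$ satisfying $\nv p\le\tau$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with $M\to\infty$, $W(x)\to0$ and $b\to b_*$.

Call $f$ \emph{degenerate} if $R>112\|f\|$. Since $|\cos\chi|\ge2\dist(\chi/\pi+\frac12,\mathbb Z)$, Lemma \ref{rigid} then applies to $\chi/\pi+\frac12$ with $\eta\le\|f\|/(2R)$. It gives
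\begin{equation}\label{degen}
f=e^{i\pi k}g,\qquad g=R\sin\pi\nu,\qquad \nv g\le K\|f\|.
\end{equation}
By \eqref{abel}, $|\av{xf}|\le KW(x)\|f\|$ whether or not $f$ is degenerate. The hypothesis therefore yields
\[
\|f-\cos\psi\|^2\le2\av{x(f-\cos\psi)}\le KW(x)\big(\|f-\cos\psi\|+1\big),
\]
so $\|f-\cos\psi\|\to0$. By Lemma \ref{weyl}, $\|f\|^2\to\frac12$ and $\av{fe^{-i\psi}}\to\frac12$.

Modulo $2\pi$, the leading coefficient of $\pi k-\psi$ takes four values, none in $\pi\mathbb Q$. So along degenerate $f$, \eqref{degen} and Lemma \ref{weyl} would give $\av{fe^{-i\psi}}\to0$. Hence $f$ is eventually non-degenerate, $R$ is bounded, and
\[
R\av{e^{i(\chi-\psi)}}+R\av{e^{i(-\chi-\psi)}}\to1.
\]
At most one of $b_*-\beta^0$, $b_*+\beta^0$, $2b_*$ lies in $\pi\mathbb Q$, and by Lemma \ref{weyl} one of the first two does. Applying that lemma to the other two numbers, we get $\|f\|^2-R^2/2\to0$, hence $R\to1$, and $\av{e^{i(\pm\chi-\psi)}}\to1$ for one fixed sign.

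Lemma \ref{rigid}, applied to $(\pm\chi-\psi)/(2\pi)$, now gives $\pm\chi-\psi=2\pi k+p$ with a new $k$ and $\nv p\to0$. In particular $\pm b-\beta^0=\pi k_2+o(1)$. As $b\in[0,\pi/2]$ and $\beta^0\in(0,\pi/2)$, the sign is plus and eventually $k_2=0$. So the conclusion eventually holds, a contradiction.
\end{proof}
The lemma confines all fits that are at least as good as the truth to a compact set of pairs $(R,p)$. Hence, for small $W(x)$ and large $M$, the LSE exists and is an interior stationary point.

\begin{lemma}\label{noise}
Let $W_{M,n}=W(X(\cdot,n))$. For each $\kappa>0$, almost surely,
\[
\sup_{N\ge1}\frac1N\#\{n\le N:W_{M,n}>\kappa\}=o(M^{-2})\qquad\text{as }M\to\infty.
\]
In particular, $\max_{n\le M}W_{M,n}\to0$ almost surely.
\end{lemma}
\begin{proof}
First take one column of innovations. Write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'$ is $\epsilon\bm1\{|\epsilon|\le M^{5/6}\}$ minus its mean. The fourth moment gives $\E W(\epsilon'')\le\E|\epsilon''|\le KM^{-5/2}$.

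Restricting the two non-constant coefficients of $\chi$ to a grid of mesh $M^{-3}$ in $[0,2\pi]^2$ changes $W(\epsilon')$ by $O(M^{-1/6})$, and leaves $O(M^7)$ partial sums. Bernstein's inequality says that a sum $S$ of independent centred real variables bounded by $L$ satisfies $\mathbb P(|S|>t)\le2\exp\{-t^2/(2\Var S+2Lt/3)\}$. Applied to real and imaginary parts, it gives $\mathbb P(W(\epsilon')>\kappa)\le KM^7\exp(-M^{1/6}/K)$. Since $W(\epsilon')\le2M^{5/6}$, we obtain $\E(W(\epsilon)-\kappa)_+=O(M^{-5/2})$ for every $\kappa>0$.

As $W$ is a seminorm,
\[
\big(W(X)-\kappa\|a\|_1\big)_+\le\sum_{\bm h}|a(\bm h)|\,\big(W(\epsilon(\cdot-\bm h))-\kappa\big)_+.
\]
Markov's inequality gives $\mathbb P(W_{M,n}>\kappa)=O(M^{-5/2})$ for every $\kappa>0$.

The maximal ergodic inequality says that $\mathbb P(\sup_NN^{-1}\sum_{n\le N}I_n>\lambda)\le\E I_1/\lambda$ for a stationary non-negative sequence $I_n$. Take $I_n=\bm1\{W_{M,n}>\kappa\}$ and $\lambda=M^{-9/4}$. Borel--Cantelli proves the claim along $M=2^j$. The general case follows because $W_{M,n}\le2W_{2^j,n}$ for $2^{j-1}<M\le2^j$.
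\end{proof}

\noindent\textbf{Proof of Theorem \ref{cons}:}
Work on the event where Lemma \ref{noise} holds for all rational $\kappa$, for both columns and rows. Put $d_n=\widehat\alpha_n-\alpha^0-n\mu^0$ and $d'_m=\widehat\gamma_m-\gamma^0-m\mu^0$. We apply Lemma \ref{fit} with $x=X/\rho$.

Modulo $2\pi$, we have $d_1,d_2=o(1/M)$ and $d'_1,d'_2=o(1/N)$. Hence the quantities \eqref{pilot} are uniformly within $o(1)$ of the true frequencies, and every $|d_n|$ is at most $\pi+o(1)$. In each column to which Lemma \ref{fit} applies, this forces $k_1=0$, so the phase error is
\begin{equation}\label{pn}
p_n(u)=p_n(0)+Md_n\,u+M^2(\widehat\beta_n-\beta^0)\,u^2.
\end{equation}
The other columns form a proportion $o(M^{-2})$. As $\tau$ is arbitrary,
\[
\frac1N\sum_n\big(M|d_n|+M^2|\widehat\beta_n-\beta^0|\big)\to0,
\]
and likewise for rows. Step-1 fits two lines with a common slope, so
\begin{equation}\label{reg}
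\begin{split}
\widehat\mu-\mu^0&=6\,\frac{\sum_n(2n-N-1)d_n+\sum_m(2m-M-1)d'_m}{N^3-N+M^3-M},\\
\widehat\alpha-\alpha^0&=\frac1N\sum_nd_n-\frac{N+1}2(\widehat\mu-\mu^0),
\end{split}
\end{equation}
and symmetrically for $\widehat\gamma$. It follows that
\[
M(\widehat\alpha-\alpha^0),\quad M^2(\widehat\beta-\beta^0),\quad N(\widehat\gamma-\gamma^0),\quad N^2(\widehat\delta-\delta^0),\quad MN(\widehat\mu-\mu^0)
\]
all tend to zero. These are the coefficients of $\Delta=\widehat\phi-\phi^0$ as a polynomial in $(u,v)$. Let $\omega$ be the largest of their moduli.

For the amplitudes, substitution of the model gives
\[
\widehat C=\Av{(C^0+C^0\zeta+\overline{C^0}e^{-2i\phi^0})e^{-i\Delta}}.
\]
By symmetry suppose $N\le M$. Uniformly over the columns, $\|\zeta\|_*$ and $\|e^{-2i\phi^0}\|_*$ tend to zero, and $\nv{e^{-i\Delta}-1}=O(\omega)$. So \eqref{abel} gives $\Av\zeta\to0$, $G\to0$, $\widehat G=G+o(\omega)$ and
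\begin{equation}\label{amp}
\widehat C-C^0-\overline{C^0}G=C^0\Av{\zeta-i\Delta}+o(\omega).
\end{equation}
By \eqref{ls}, also
\begin{equation}\label{amp2}
(\widetilde C-C^0)+\overline{(\widetilde C-C^0)}\,\widehat G=C^0\Av{\zeta-i\Delta}+o(\omega).
\end{equation}
Thus $\widehat C$ and $\widetilde C$ tend to $C^0$.\qed

\section*{Appendix B}
Now $M=N$. The Legendre polynomials
\[
L_0(u)=1,\qquad L_1(u)=2u-1,\qquad L_2(u)=6u^2-6u+1
\]
are orthogonal on $[0,1]$, and $\int_0^1L_j^2=1/(2j+1)$. Put $s^2=c_*\sigma^2/\rho^2$ and
\[
Y=N\Av{\Re\zeta},\qquad Z_{jk}=(2j+1)(2k+1)\,N\Av{L_j(u)L_k(v)\Im\zeta},\qquad0\le j,k\le2.
\]
We shall use $\sum|c(\bm h)|<\infty$ and the identities
\begin{equation}\label{cov}
\begin{split}
\E\,\zeta(\bm x)\overline{\zeta(\bm x+\bm h)}&=4\sigma^2\rho^{-2}c(\bm h)\,e^{i\phi^0(\bm h)}e^{i\bm x^\top\bm\Omega\bm h},\\
\E\,\zeta(\bm x)\zeta(\bm x+\bm h)&=4\sigma^2\rho^{-2}c(\bm h)\,e^{-i(\psi(\bm x)+\psi(\bm x+\bm h))}.
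\end{split}
\end{equation}

\begin{lemma}\label{clt}
The variables $Y$ and $Z_{jk}$ converge jointly in distribution to independent centred normal variables with variances $2s^2$ and $2(2j+1)(2k+1)s^2$.
\end{lemma}
\begin{proof}
For a real polynomial $q(u,v)$ put $S(q)=N\Av{q\zeta}$. We compute second moments one lag at a time, by \eqref{cov} and dominated convergence. Against polynomial weights, the first expression in \eqref{cov} averages to zero in the limit unless $\bm\Omega\bm h\in2\pi\mathbb Z^2$. For such lags $\phi^0(-\bm h)\equiv-\phi^0(\bm h)$ modulo $2\pi$. The second expression always averages to zero, by Lemma \ref{weyl} and \eqref{abel}. Hence
\[
\E S(q)\overline{S(q')}\to4s^2\int_{[0,1]^2}qq',\qquad \E S(q)S(q')\to0,
\]
which gives the stated covariances. Any fixed real linear combination of $Y$ and the $Z_{jk}$ has the form $\sum_{\bm x}g_N(\bm x)\epsilon(\bm x)$ with $\sup|g_N|=O(1/N)$. By Lindeberg's theorem, a weighted sum of i.i.d.\ centred variables is asymptotically normal if its variance converges and its largest weight tends to zero.
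\end{proof}

\begin{lemma}\label{lin}
For $k=0,1$, the phase errors \eqref{pn} satisfy, coefficient by coefficient,
\begin{equation}\label{key}
(2k+1)\sum_{n=1}^NL_k(v)\,p_n=Z_{0k}L_0+Z_{1k}L_1+Z_{2k}L_2+o_p(1).
\end{equation}
The same holds for rows, with $Z_{kj}$ in place of $Z_{jk}$.
\end{lemma}
\begin{proof}
\emph{One column.} Write the fit to column $n$ as $f=\rho(1+r)\cos(\psi+p)$, where $p=p_n$. Put $t=r+ip$, $|t|=\nv t$, and $z=(z_0,\dots,z_4)$ with $z_j=\av{u^j\zeta}$. By Appendix A, $|t|$, $|z|$ and $\|\zeta\|_*$ are $o(1)$. In this part, all $o$ and $O$ terms hold almost surely and uniformly in $n\le N$.

Let $P$ be the least squares projection onto quadratics in $u$, and let $\Pi g=\av{\Re g}+iP(\Im g)$. Then $\Pi t=t$, and $\Pi g$ is a real-linear function of $\av g,\av{ug},\av{u^2g}$ with bounded coefficients. The normal equations say that $y-f$ is orthogonal to $\cos(\psi+p)$ and to $u^j\sin(\psi+p)$ for $j=0,1,2$. Equivalently, $\Pi[(y-f)e^{-i(\psi+p)}]=0$, that is,
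\[
\Pi\Big[(1+r-e^{-ip})+e^{-2i\psi}\big((1+r)e^{-2ip}-e^{-ip}\big)-\zeta e^{-ip}\Big]=0.
\]
In the submultiplicative norm $\nv\cdot$ we have
\begin{gather*}
1+r-e^{-ip}=t+\tfrac12p^2+O(|t|^3),\\
(1+r)e^{-2ip}-e^{-ip}=\bar t+O(|t|^2),\qquad e^{-ip}=1-ip+O(|t|^2).
\end{gather*}
Let $Q_nt=\Pi(e^{-2i\psi}\bar t)$. This real-linear operator is not random, and its norm is $o(1)$ by Lemma \ref{weyl}. Applying \eqref{abel} to the last two remainders gives
\[
(I+Q_n)t=\Pi\zeta-\Pi(ip\zeta)-\tfrac12\av{p^2}+o(|t|^2).
\]
In particular $t=\Pi\zeta+o(|t|)$, so $|t|=O(|z|)$ and $p=P\Im\zeta+o(|z|)$. Now invert $I+Q_n$ and take imaginary parts. The real term $\av{p^2}$ drops out, and we obtain
\begin{equation}\label{expand}
p_n=\sum_{j=0}^2(2j+1)\av{L_j\Im\zeta}L_j+J_nz-P\big(\Re\zeta\cdot P\Im\zeta\big)+o(|z|^2).
\end{equation}
Here $J_n$ is a non-random real-linear map of norm $o(1)$. It accounts for $(I+Q_n)^{-1}-I$ and for the difference between the discrete and continuous Gram matrices of the $L_j$.

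\emph{Summing the columns.} Multiply \eqref{expand} by $(2k+1)L_k(v)$ and sum over $n$. The first term gives the main term of \eqref{key}. For the other three, we use the bounds
\begin{equation}\label{var}
\Var\sum_{\bm x}g(\bm x)X(\bm x)\le K\sum g^2,\qquad
\Var\sum_{\bm x,\bm x'}g(\bm x,\bm x')X(\bm x)X(\bm x')\le K\sum g^2
\end{equation}
for finite real arrays $g$. With $\epsilon$ in place of $X$, they follow from independence and $\E\epsilon^4<\infty$. They pass to $X$ by Minkowski's inequality over the shifts in Assumption 1.

By \eqref{var}, $\E|z|^2\le K/N$ in each column, so the terms $o(|z|^2)$ contribute $o_p(1)$. The terms $J_nz$ contribute linear forms in $X$ with $N^2$ coefficients of size $o(1/N)$. These have mean zero and variance $o(1)$.

The remaining term is a bounded linear combination of the sums
\[
U=\sum_nL_k(v)\,\Re z_j\,\Im z_l,
\qquad\text{where}\qquad
2\Re z_j\,\Im z_l=\Im(z_jz_l)-\Im(z_j\overline{z_l}).
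\]
Each $U$ is a quadratic form in $X$ with $N^3$ coefficients of size $O(N^{-2})$, so $\Var U=O(1/N)$. For its mean, use \eqref{cov} at the lags $(h,0)$, with \eqref{abel} and dominated convergence. Lemma \ref{weyl} gives $N\E z_jz_l\to0$. In $N\E z_j\overline{z_l}$, the lag $h=0$ contributes a real number, and the other lags contribute $o(1)$ because $e^{2i\beta^0h}\ne1$. Both estimates are uniform in $n$, so $\E U\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}:}
Compare the coefficients of $u$ and $u^2$ in \eqref{key}. Up to $o_p(1)$,
\[
N\sum_nd_n=2Z_{10}-6Z_{20},\qquad
3N\sum_nL_1(v)d_n=2Z_{11}-6Z_{21},\qquad
N^3(\widehat\beta-\beta^0)=6Z_{20}.
\]
Insert these and their row versions in \eqref{reg}. Up to $o_p(1)$, this gives
\[
N^3(\widehat\mu-\mu^0)=V:=4Z_{11}-6Z_{21}-6Z_{12},\qquad
N^2(\widehat\alpha-\alpha^0)=2Z_{10}-6Z_{20}-V/2,
\]
and symmetrically for $\widehat\gamma$. In particular $\omega=O_p(1/N)$. The averages of $u,u^2,v,v^2,uv$ tend to $\frac12,\frac13,\frac12,\frac13,\frac14$. Therefore
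\[
N\Av{\zeta-i\Delta}=Y+iT+o_p(1),\qquad T:=Z_{00}-Z_{10}-Z_{01}+Z_{20}+Z_{02}+V/4.
\]
By \eqref{amp}, \eqref{amp2} and $\widehat G\to0$, both normalized vectors in the theorem equal
\begin{equation}\label{rep}
\begin{bmatrix}
A^0Y+B^0T\\ B^0Y-A^0T\\ 2Z_{10}-6Z_{20}-V/2\\ 6Z_{20}\\ 2Z_{01}-6Z_{02}-V/2\\ 6Z_{02}\\ V
\end{bmatrix}+o_p(1).
\end{equation}
By Lemma \ref{clt}, the variables $Y,Z_{00},Z_{10},Z_{01},Z_{20},Z_{02},V$ are in the limit independent, centred and normal. In units of $s^2$, their variances are
\[
2,\quad2,\quad6,\quad6,\quad10,\quad10,\quad16\cdot18+2\cdot36\cdot30=2448.
\]
So \eqref{rep} has a centred normal limit. In the same units, the covariances of its third entry with the last five entries are
\[
24+360+612=996,\quad-360,\quad612,\quad0,\quad-1224,
\]
and those of its fourth entry are $-360,360,0,0,0$. The fifth and sixth entries are symmetric to these. Finally, $T$ is independent of $Y$ in the limit and has variance $2+12+20+153=187$. Its covariances with the last five entries are $-378,60,-378,60,612$. This is the matrix $\bm\Sigma$.\qed

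\end{document}
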